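\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Safe Trajectory Generation for Planar Robots without Communication or Mutual Sensing: Tight Bounds on Separation, Time and Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $N$ interchangeable disc robots of radius $R$ that must reach their goals safely when all communication has failed. Each robot knows its own index, start and goal, senses no other robot, and moves with at most unit speed in the obstacle-free plane. A clock and a random seed are shared. The starts, and likewise the goals, are at least $\Delta\ge 2R$ apart in a square of side $D$, and $N\le M=(D/\Delta)^2$. We show that, up to constant factors, path length $L\ge D$ and completion time $T\ge L$ can be guaranteed with failure probability at most $\eps\le 1/2$ if and only if $L^2T\ge R^3\min\{NM,(N^3M/\eps)^{1/2}\}$. In particular, a team that fills the square needs separation $\Omega(RN^{1/6})$ to finish in time $O(D)$, whereas $2\sqrt2R$ suffices with global communication. Conversely, a large constant multiple of $RN^{1/6}$ allows deterministic, collision-free paths whose excess length is an arbitrarily small fraction of $D$.
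\end{abstract}

\section{Introduction}
Goal assignment and trajectory generation for interchangeable robots are closely coupled, since a good assignment removes conflicts that the trajectories would otherwise have to resolve. Turpin, Michael and Kumar \cite{CAPT} considered discs of radius $R$ whose starts, and likewise whose goals, are $2\sqrt2R$ apart. They proved that synchronized straight-line motion is collision-free under the assignment that minimizes the sum of squared distances. Decentralized methods replace such a global computation with exchanges between nearby robots \cite{CAPT,SB,WR}. In the switched-systems approach of Panagou, Turpin and Kumar \cite{PTK}, the initial assignment is random and each agent measures only its own state. Both goal swaps and avoidance maneuvers are driven by messages from neighbors.

Such a design raises the question of what can be guaranteed when no message arrives. Corollary~1 of \cite{PTK} states that separation $2\sqrt2R$ keeps the trajectories collision-free under failed communication, and a fuller treatment is left to future work. The proof appeals to the centralized result, so it needs the optimal assignment to be in place before the failure. For other assignments the conclusion fails already with two agents (Remark~\ref{rem:counter}). One may still hope to retain the guarantee by changing the controllers. \emph{We determine, up to constant factors, what the guarantee then costs in time and distance.}

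Most related methods use information that is missing here. A central planner can move labeled discs with separation $4R$ in time proportional to the largest start-to-goal distance \cite{DFKMS}. Protocols that avoid communication usually let the robots sense each other \cite{GPP,RLSS}. The closest result we know without sensing is a traffic law of Shoham and Tennenholtz \cite{ST}, under which robots circulate along a Hamiltonian cycle of an $n\times n$ grid and pass their goals within $O(n^2)$ steps. At the corresponding density in the open plane, we show that the optimal time is $\Theta(n^{4/3})$, with the robots stopping at their goals. We know of no earlier lower bound for this problem beyond the distance to be traveled.

\subsection{Overview and Contributions}
We address two problems:
\begin{itemize}
\item[($P_1$)] Bounding from below the time and distance required by any policy that is safe without communication.
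\item[($P_2$)] Constructing policies that attain these bounds.
\end{itemize}
The specifications are:
\begin{itemize}
\item[($S_1$)] The $N$ agents are discs of radius $R$ with at most unit speed in the obstacle-free plane. Goals are interchangeable.
\item[($S_2$)] The starts, and likewise the goals, are at least $\Delta\ge2R$ apart in a square of side $D$, and $2\le N\le M:=(D/\Delta)^2$.
\item[($S_3$)] Each agent knows these parameters and its own index, start and goal, and receives no information about the others. The agents share a frame, a clock and a random seed.
\end{itemize}
For a permitted failure probability $\eps\in[0,1/2]$, the results depend on the quantity
\begin{equation}\label{eq:Q}
Q=\min\Big\{NM,\ \sqrt{N^3M/\eps}\Big\},
\end{equation}
where $Q=NM$ if $\eps=0$. Note that $N^2\le Q\le NM$.

\textit{Contribution 1:} Every policy with path length $L\ge D$ and completion time $T\ge D$ satisfies $L^2T=\Omega(R^3Q)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). The hard instances have a uniformly random initial assignment, as in \cite{PTK}.

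\textit{Contribution 2:} Up to constant factors, this bound is attained for all $N$, $\Delta$ and $\eps$ as above and all $T\ge L\ge D$ (Theorem~\ref{thm:upper}). The optimal completion time is therefore $\Theta(D+RQ^{1/3})$.

\textit{Contribution 3:} When $RQ^{1/3}=o(D)$, safety adds only $o(D)$ to the length of each straight path (Theorem~\ref{thm:straight}). For a team that fills the square, the separation needed to finish in time $O(D)$ is $\Theta(RN^{1/6})$ (Corollary~\ref{cor:sep}).

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:tools} recalls two tools. The lower bound is proved in Section~\ref{sec:lower}, and the policies are constructed in Sections~\ref{sec:upper} and~\ref{sec:straight}. Section~\ref{sec:disc} compares the results with \cite{PTK}, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}
Agent $i\in\mathcal N=\{1,\dots,N\}$ has position $r_i\in\mathbb R^2$ and dynamics
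\[
\dot r_i=u_i,\qquad \|u_i\|\le1 .
\]
Agents $i\ne j$ \emph{collide} if $\|r_i(t)-r_j(t)\|<2R$ for some $t$. A \emph{mission} gives each agent a start $s_i$ and a goal $g_i$ in $[0,D]^2$, with
\[
\|s_i-s_j\|\ge\Delta,\qquad \|g_i-g_j\|\ge\Delta\qquad(i\ne j).
\]
The agents may leave the square. We assume ($S_1$)--($S_3$) and $0\le\eps\le1/2$ throughout, and write $[n]=\{0,\dots,n-1\}$. Floors of vectors are taken coordinatewise.

\begin{definition}
A \emph{policy} consists of a random seed $\omega$, independent of the mission, and a measurable map that assigns to each $(\omega,i,s,g)$ a $1$-Lipschitz trajectory $r:[0,\infty)\to\mathbb R^2$ with $r(0)=s$. It is an \emph{$(L,T)$-policy} if every trajectory has length at most $L$, of which at most $R/4$ is traveled after time $T$.
\end{definition}

The allowance $R/4$ admits controllers that converge only asymptotically, such as those of \cite{PTK}. On a given mission, agent $i$ follows the trajectory assigned to $(\omega,i,s_i,g_i)$.

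\begin{definition}
A mission \emph{succeeds} if no two agents collide and the limits of the trajectories are the $N$ goals, in any order. Otherwise it \emph{fails}. The \emph{risk} of a policy is the supremum, over missions, of the probability of failure.
\end{definition}

\begin{remark}
Consider any decentralized algorithm whose agents learn about each other only through messages. When every message is lost, it reduces to a policy in the above sense. Our lower bounds therefore allow memory, switching, time-varying feedback and randomization.
\end{remark}

\begin{remark}\label{rem:counter}
Without messages, the agents of \cite{PTK} apply $u_i=-\lambda_i(r_i-g_i)$. If $s_1=g_2$ and $s_2=g_1$, two agents reverse their order on a line. They collide for every $\Delta$ and all positive gains.
\end{remark}

\noindent\emph{Problem Description:} Determine, up to absolute constant factors, the pairs $(L,T)$ for which an $(L,T)$-policy of risk at most $\eps$ exists.

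\section{Notions from Collision-Free Routing}\label{sec:tools}
The first tool is the estimate behind the constant $2\sqrt2R$.

\begin{lemma}[\cite{CAPT}]\label{lem:capt}
Let two agents move with constant velocities over a common time interval, with initial and final relative positions $z$ and $z'$. If $\|z\|,\|z'\|\ge\rho$ and $z^Tz'\ge0$, their distance is always at least $\rho/\sqrt2$.
\end{lemma}
\begin{IEEEproof}
For $\theta\in[0,1]$, we have $\|(1-\theta)z+\theta z'\|^2\ge((1-\theta)^2+\theta^2)\rho^2\ge\rho^2/2$.
\end{IEEEproof}

The second tool concerns rearrangements known in advance.

\begin{theorem}[\cite{ACG}]\label{thm:acg}
Every permutation of the vertices of the $n\times n$ grid can be carried out in at most $3n$ rounds, each of which exchanges the endpoints of a set of vertex-disjoint edges.
\end{theorem}

\begin{lemma}\label{lem:route}
Let $Z\subseteq[n]^2$ and let $f:Z\to[n]^2$ be injective. There are $1$-Lipschitz trajectories from $z$ to $f(z)$, for $z\in Z$, of duration $5n$ and with mutual distances always at least $1/2$.
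\end{lemma}
\begin{IEEEproof}
Extend $f$ to a permutation and apply Theorem~\ref{thm:acg}. To exchange the endpoints of an edge, each point steps $1/4$ to its own right, travels parallel to the edge, and steps back. This takes time $3/2$ and keeps the two points at least $1/2$ apart. Every point stays within $1/4$ of its own edge or vertex, and disjoint edges or vertices are at least $1$ apart.
\end{IEEEproof}

\section{The Lower Bound}\label{sec:lower}
\begin{problem}
Show that every policy with small $L^2T$ has large risk.
\end{problem}

We consider all trajectories that the policy might generate. Two of them can safely meet if they have the same agent, start or goal, because they then never occur in the same mission. A trajectory first shares its position with those of the same start, and finally with those of the same goal. We show that a small region of space-time cannot accommodate all these changes.

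The counting has two precedents. In a nonblocking network with fixed routes, every link carries traffic from one source or to one destination \cite{Yuan}. Counting adjacencies also limits clique minors of the $n\times n\times n$ grid to order $n^{3/2}$, which is tight \cite{Wood}. To obtain the dependence on $\eps$, we sample time coarsely and add a second-moment estimate.

\subsection{A Random Mission}
Let $m=\lceil D/\Delta\rceil\ge2$ and $P=m^2$, so that $N\le M\le P$. Put $\delta=(D-(m-1)\Delta)/m>0$ and define
\[
\mathcal S=\Delta[m]^2,\qquad
\mathcal G=\{(\Delta+\delta)z+\xi_z: z\in[m]^2\},
\]
where the $\xi_z$ are independent and uniform in $[0,\delta]^2$. Each set consists of $P$ points of $[0,D]^2$ at mutual distances at least $\Delta$. The \emph{random mission} draws the starts and goals by independent uniform injections $\mathcal N\to\mathcal S$ and $\mathcal N\to\mathcal G$. Its failure probability is a lower bound on the risk.

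We call the elements of $\Omega=\mathcal N\times\mathcal S\times\mathcal G$ \emph{requests}. Given the seed, each request has a trajectory. The next lemma shows that interchangeability of goals does not help.

\begin{lemma}\label{lem:own}
Almost surely, no request $(i,s,g)$ has its limit in $\mathcal G\setminus\{g\}$. Moreover, every $(L,T)$-policy of risk less than $1$ has $T\ge3D/8$.
\end{lemma}
\begin{IEEEproof}
The limit is determined by $(\omega,i,s,g)$. Every other point of $\mathcal G$ is independent of these data and has a distribution without atoms. This proves the first claim.

For the second, choose the injections so that agent~$1$ starts at the origin and has the goal with $z=(m-1,m-1)$. This mission succeeds with positive probability. Agent~$1$ then almost surely converges to its own goal, at distance at least $(m-1)\Delta\ge D/2$. Hence $T\ge D/2-R/4\ge3D/8$.
\end{IEEEproof}

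\subsection{Bounding the Probability of Success}
\begin{theorem}\label{thm:lower}
Let $L,T\ge D$, and suppose that $V:=L^2T/R^3\le10^{-6}NM$. Under every $(L,T)$-policy, the random mission fails with probability at least
\[
\left(1+10^{10}\,\frac{V^2}{N^3M}\right)^{-1}.
\]
\end{theorem}

\begin{IEEEproof}
Rescale length and time so that $R=1$. Then $D\ge2$ and $M\le D^2\le V$, so the hypothesis gives $P\ge N\ge10^6$.

Fix $\omega$ and $\mathcal G$ satisfying the first claim of Lemma~\ref{lem:own}. If a request does not converge to its own goal, every mission containing it fails. Replace the trajectory of each such request by unit-speed straight motion to its goal. A collision after this replacement implies failure of the original policy, so it suffices to bound the probability of a collision. All trajectories now lie in $[-L,D+L]^2$, and are within $1/4$ of their own goals from time $2T$ on.

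\emph{Step 1: Sampling space and time.} Put
\[
w=10^{-6}NM/V,\qquad K=64V/w .
\]
Then $1\le w\le D^4/D^3\le T$, and hence $K\ge64L^2\ge N$. Consider the times $0,w,\dots,nw$, where $n=\lceil2T/w\rceil$. There are at most $4T/w$ of them. A \emph{cell} consists of one such time and a half-open unit lattice square that meets $[-L,D+L]^2$. There are at most $(3L+2)^2\le16L^2$ such squares, so there are at most $K$ cells.

A request \emph{occupies} a cell if its trajectory lies in that square at that time. Two agents that occupy the same cell collide. From a given cell, at most $(2w+3)^2\le25w^2$ cells can be reached at the next sampling time.

\emph{Step 2: Finding many conflicting requests.} The \emph{labels} of a request are its agent, start and goal, regarded as elements of the disjoint union of $\mathcal N$, $\mathcal S$ and $\mathcal G$. Two distinct labels occur together in at most $P$ requests. Two requests are \emph{compatible} if they share no label. A \emph{packet} is a set of six pairwise compatible requests that occupy a common cell.

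Choose a maximal family of disjoint packets, and let $\Omega_0$ be the set of requests that it does not cover. We claim that
\begin{equation}\label{eq:left}
|\Omega_0|\le NP^2/2=|\Omega|/2 .
\end{equation}
For each cell $c$, there is a set $\Lambda_c$ of at most $15$ labels such that every request of $\Omega_0$ occupying $c$ has a label in $\Lambda_c$. Indeed, a maximal pairwise compatible subfamily of these requests has at most five members, and we take their labels. At time $0$, all requests in a cell have the same start, and we let $\Lambda_c$ consist of that start alone. At time $nw$ they have the same goal, since $\sqrt2+1/2<2\le\Delta$, and we use that goal alone.

Take a request in $\Omega_0$ that occupies the cells $c_0,\dots,c_n$. For each $k$, select one of its labels in $\Lambda_{c_k}$. The first selected label is a start and the last is a goal, so two consecutive labels differ. There are at most $25w^2K$ choices for the two cells and $15^2$ for the two labels, and at most $P$ requests carry both labels. Thus
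\[
|\Omega_0|\le 25w^2K\cdot225P=0.36\,NMP,
\]
which proves \eqref{eq:left}.

\emph{Step 3: Forming groups of equal size.} By \eqref{eq:left}, the family has at least $NP^2/12$ packets. Assign each to a cell occupied by all its members, and put $b=\lceil NP^2/(24K)\rceil$. In every cell, merge the assigned packets $b$ at a time into \emph{bundles} of $B=6b$ requests. At most $K(b-1)\le NP^2/24$ packets are left over. The bundles are therefore disjoint and cover at least $NP^2/4$ requests.

A label occurs at most once in a packet, hence at most $b$ times in a bundle. Each request in a bundle is thus compatible with at least $B-3b=B/2$ members of that bundle. Let $E$ be the set of unordered compatible pairs that lie in a common bundle. Then $|E|\ge NP^2B/16$.

\emph{Step 4: The second moment.} Incompatible requests never occur in the same mission. Any $k$ pairwise compatible requests all occur with probability
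\[
p_k=\big(P(P-1)\cdots(P-k+1)\big)^{-2}.
\]
Let $X$ count the pairs of $E$ that occur. If $X>0$, there is a collision. Since $B\ge NP^2/(4K)$,
\begin{equation}\label{eq:mu}
\mu:=\mathbb EX=|E|p_2\ge\frac{NB}{16P^2}\ge\frac{N^2}{64K}.
\end{equation}
The bundles are disjoint, so a pair in $E$ shares exactly one request with at most $2B$ other pairs. Consequently,
\[
\mathbb EX^2\le\mu+2B|E|p_3+|E|^2p_4 .
\]
Using \eqref{eq:mu}, $P\ge N\ge10^6$ and $K\ge N$, we obtain
\begin{align*}
\frac{\mathbb EX^2}{\mu^2}
&\le\frac1\mu+\frac{2B}{(P-2)^2\mu}
 +\left(\frac{P(P-1)}{(P-2)(P-3)}\right)^2\\
&\le\frac{64K}{N^2}+\frac{33}{N}+1+\frac9P
 \le1+\frac{106K}{N^2}.
\end{align*}
Here $106K/N^2=6784\cdot10^6\,V^2/(N^3M)$. The Cauchy--Schwarz inequality gives $\Pr(X>0)\ge\mu^2/\mathbb EX^2$. Averaging over $\omega$ and $\mathcal G$ completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:lower}
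If $L,T\ge D$ and some $(L,T)$-policy has risk at most $\eps$, then $L^2T\ge10^{-6}R^3Q$.
\end{corollary}
\begin{IEEEproof}
If $V>10^{-6}NM$, use $Q\le NM$. Otherwise Theorem~\ref{thm:lower} gives $\eps>0$ and $10^{10}V^2/(N^3M)\ge1/\eps-1\ge1/(2\eps)$. Hence $V\ge10^{-6}\sqrt{N^3M/\eps}$.
\end{IEEEproof}

\section{A Policy that Attains the Bound}\label{sec:upper}
\begin{problem}
Construct a policy that matches Corollary~\ref{cor:lower} for every separation $\Delta\ge2R$.
\end{problem}

The agents spread out over $q^2$ square \emph{stations}, where the integer $q\ge1$ is chosen later. Each station has an entry point for every rounded start and an exit point for every rounded goal. Agents cross a station in batches of at most $w$, which follow one another at constant time intervals. Increasing $q$ saves time at the expense of distance, and increasing $w$ saves time at the expense of risk.

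In this section we rescale so that $R=1/4$. Distance $1/2$ is then safe. Put
\[
m=\left\lfloor\frac{2D}{\Delta}\right\rfloor+1,\quad
w=1+\left\lfloor\sqrt{\frac{\eps M}{N}}\right\rfloor,\quad
J=\left\lceil\frac{N}{wq^2}\right\rceil .
\]
These parameters satisfy
\begin{equation}\label{eq:par}
4M\le m^2\le9M,\quad w\le m\le6D,\quad NM/w\le Q .
\end{equation}
Give the agents, in advance, distinct triples
\[
(\kappa_i,j_i,a_i)\in[q]^2\times\{1,\dots,J\}\times[w].
\]
Agent $i$ uses station $\kappa_i$, and agents with equal $(\kappa_i,j_i)$ form a \emph{batch}. The seed is a uniform permutation $\pi$ of $[m]^2$, in the spirit of randomized routing \cite{VB}. If $w=1$, we take $\pi$ to be the identity.

Let $\sigma(s)=\lfloor2s/\Delta\rfloor\in[m]^2$. Points at distance at least $\Delta$ have different images under $\sigma$. Station $\kappa$ has local coordinates with origin $7m\kappa+(1,1)$, in which it is the square $[-1,6m-1]^2$. Different stations are at least $1$ apart, and their lattice points belong to $[7mq]^2$. For agent $i$, write
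\[
(x_i,y_i)=\pi(\sigma(s_i)),\quad (X_i,Y_i)=\pi(\sigma(g_i))+(2m,2m).
\]
Its \emph{entry point} is $(2x_i-1,2y_i-1)$ and its \emph{exit point} is $(2X_i+1,2Y_i+1)$, both in the coordinates of station $\kappa_i$.

\subsection{Reaching and Leaving the Stations}
\begin{lemma}\label{lem:reach}
Using only the information in ($S_3$), the agents can move from their starts to their entry points without collision in time $O(D+qm)$. The same holds from the exit points to the goals.
\end{lemma}
\begin{IEEEproof}
The agents make three synchronized straight moves, each of a duration $O(D+qm)$ fixed in advance:
\[
s_i\ \to\ 2s_i\ \to\ \sigma(s_i)\ \to\ q\sigma(s_i)+\kappa_i .
\]
The first increases all distances, to at least $1$. In each of the other two, the initial and final relative positions of any pair have norm at least $1$, and their corresponding coordinates never have opposite signs. Lemma~\ref{lem:capt} gives distance at least $1/\sqrt2$.

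Now consider the map that sends $qz+\kappa$, for $z\in[m]^2$ and $\kappa\in[q]^2$, to the point with local coordinates $2\pi(z)-(1,1)$ in station $\kappa$. It is injective and does not depend on the mission. Every agent can therefore compute the same trajectories from Lemma~\ref{lem:route}, with $n=7mq$, and follow the one that starts at its position.

For the second claim, use goals and exit points in the same construction and reverse time.
\end{IEEEproof}

\subsection{Crossing a Station}
Let $y_i^+$ be the least integer that is at least $y_i$ and congruent to $a_i$ modulo $w$. Let $X_i^-$ be the greatest integer that is at most $X_i$ and congruent to $a_i$ modulo $w$. Agent $i$ follows a route with four legs, where we omit the index $i$:
\begin{align*}
1)\ \ &(2x-1,2y-1)\to(2x,2y-1)\to(2x,2y^+),\\
2)\ \ &(2x,2y^+)\to(2X^-,2y^+),\\
3)\ \ &(2X^-,2y^+)\to(2X^-,2Y),\\
4)\ \ &(2X^-,2Y)\to(2X+1,2Y)\to(2X+1,2Y+1).
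\end{align*}
Since $w\le m$, we have $x<X^-$ and $y^+<Y$. Every move is thus rightward or upward.

Measure time $t$ from the beginning of this stage, and define the \emph{lag} of an agent at local position $(\xi,\zeta)$ as $t-\xi-\zeta$. The lag is constant during unit-speed motion along the route. Agent $i$ traverses leg $k$ with lag $4j_i+k$, and hence pauses for one time unit between legs. Before leg~1 and after leg~4 it is parked at its entry or exit point. The stage ends by time $12m+4J+2$, and each route has length at most $12m$.

\begin{lemma}\label{lem:cross}
For every mission, the probability of a collision during this stage is at most $\eps$. If $w=1$, there is no collision.
\end{lemma}
\begin{IEEEproof}
The entry and exit points in use are distinct, and both their coordinates are odd. A route is a lattice path whose only points with two odd coordinates are its endpoints. A parked agent is therefore at distance at least $1$ from every other agent.

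Suppose that two agents $i,l$ that are not parked collide. They are in the same station, and their lags differ by less than $\sqrt2/2<1$. The lags of batch number $j$ lie in $[4j+1,4j+4]$, so $j_i=j_l=j$ and $a_i\ne a_l$.

There is a $k\in\{1,2,3,4\}$ such that both lags differ from $4j+k$ by less than $1$. To see this, take an integer between the two lags if there is one, and their common integer part otherwise. Both agents are then on their $k$th legs, possibly at an endpoint. Disjoint lattice paths are at least $1$ apart, so these two legs intersect.

The second legs lie in different rows and the third legs in different columns, because $a_i\ne a_l$. The first legs can intersect only if
\begin{equation}\label{eq:bad1}
x_i=x_l,\qquad 0<|y_i-y_l|<w,
\end{equation}
and the fourth legs only if
\begin{equation}\label{eq:bad4}
Y_i=Y_l,\qquad 0<|X_i-X_l|<w .
\end{equation}
Neither is possible when $w=1$. Otherwise, $\pi$ sends two distinct points to a uniform pair of distinct points, so each of \eqref{eq:bad1} and \eqref{eq:bad4} has probability at most $2(w-1)/(m^2-1)$. At most $N(w-1)/2$ pairs of agents share a batch. The probability of a collision is thus at most
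\[
\frac{2N(w-1)^2}{m^2-1}\le\frac{N(w-1)^2}{M}\le\eps .
\]
\end{IEEEproof}

\subsection{Combining the Stages}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C\ge1$ such that, whenever
\[
CD\le L\le T\quad\text{and}\quad L^2T\ge CR^3Q,
\]
some $(L,T)$-policy has risk at most $\eps$. Under this policy every agent is at its own goal from time $T$ on. The collision probability is also at most $\eps$ when only a subset of the agents is deployed. For $\eps=0$, the policy is deterministic.
\end{theorem}
\begin{IEEEproof}
Concatenate the motion to the entry points, the crossing, and the motion to the goals. Lemmas~\ref{lem:reach} and~\ref{lem:cross} bound the risk, and their proofs apply to any subset of the agents. For an absolute constant $A\ge1$, the path length is at most $A(D+qm)$ and the duration is at most $A(D+qm)+4N/(wq^2)$.

Take $C\ge24A$ and $q=\lfloor L/(4Am)\rfloor$. By \eqref{eq:par}, $q\ge1$, and hence $q\ge L/(8Am)$. We obtain $A(D+qm)\le L/2\le T/2$ and
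\[
\frac{4N}{wq^2}\le\frac{256A^2Nm^2}{wL^2}\le\frac{2304A^2Q}{L^2}.
\]
The last expression is at most $T/2$ once $C$ is large enough.
\end{IEEEproof}

\begin{corollary}\label{cor:time}
The optimal completion time at risk $\eps$ is $\Theta(D+RQ^{1/3})$. If the path length is limited to $\alpha D$ for a fixed $\alpha\ge C$, it is $\Theta(D+R^3Q/D^2)$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:upper} gives both upper bounds. By Lemma~\ref{lem:own}, any policy of risk at most $\eps$ has $3T\ge D$. Its paths have length at most $T+R/4\le3T$. Apply Corollary~\ref{cor:lower} to the pair $(3T,3T)$ in the first case, and to $(\alpha D,3T)$ in the second.
\end{IEEEproof}

\section{Ensuring Nearly Shortest Paths}\label{sec:straight}
The policy above makes detours of order $D$ even for a sparse team.

\begin{problem}
Reduce the detours to $o(D)$ whenever $RQ^{1/3}=o(D)$.
\end{problem}

We apply Theorem~\ref{thm:upper} only within small blocks around the starts and goals. In between, the agents move on straight lines with offsets that keep them apart. The offsets are obtained by rotating the direction of travel through a right angle. A closely related device is used in \cite{BSW} to assign non-colliding velocities to the points of a lattice.

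\begin{theorem}\label{thm:straight}
There is an absolute constant $C'$ with the following property. If $0<\eta<1$ and $D\ge C'\eta^{-9}RQ^{1/3}$, then under some policy of risk at most $\eps$ every agent $i$ travels at most $\|g_i-s_i\|+\eta D$ and is at $g_i$ from time $(\sqrt2+\eta)D$ on. For $\eps=0$, the policy is deterministic.
\end{theorem}

\begin{IEEEproof}
We choose an integer $k\ge2$ with $k=O(1/\eta)$ at the end. Put
\[
n=k^3,\quad h=D/n,\quad \nu=\lceil\sqrt N\rceil,\quad \ell=h/\nu .
\]
For $C'$ large enough, $D\ge64n^3RQ^{1/3}$. Since $\nu\le2\sqrt N\le2Q^{1/3}$, it follows that
\begin{equation}\label{eq:room}
\ell\ge32n^2R,\qquad h^3\ge16nR^3Q .
\end{equation}

\emph{Step 1: The straight part.} The \emph{blocks} are the squares $h\beta+[0,h)^2$ with $\beta\in[n+1]^2$. Write $\beta(s)=\lfloor s/h\rfloor$. Divide $[0,h)^2$ into $\nu^2$ squares of side $\ell$, and let $p_1,\dots,p_N$ be the centers of $N$ of them. With $(x,y)^\perp=(-y,x)$, define
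\begin{gather*}
v_i=\beta(g_i)-\beta(s_i),\\
\hat s_i=h\beta(s_i)+p_i+2Rv_i^\perp,\qquad \hat g_i=\hat s_i+hv_i .
\end{gather*}
Each coordinate of $2Rv_i^\perp$ has magnitude at most $2nR\le\ell/4$. Thus $\hat s_i$ lies in the block of $s_i$, at least $\ell/4$ from its boundary, and the points $\hat s_i$ are at least $\ell/2$ apart. The same holds for the $\hat g_i$ and the blocks of the goals.

Synchronized straight motion from the $\hat s_i$ to the $\hat g_i$ is collision-free. If $v_i=v_j$, the relative position is constant. Otherwise put $v=v_i-v_j$. The relative position has the form
\[
r_{ij}=z+2Rv^\perp+\theta hv,\qquad z\in\ell\mathbb Z^2,\ \theta\in[0,1],
\]
so $r_{ij}^Tv^\perp\in\ell\mathbb Z+2R\|v\|^2$. By \eqref{eq:room}, $0<2R\|v\|^2\le16n^2R\le\ell/2$. Hence $|r_{ij}^Tv^\perp|\ge2R\|v\|^2$, which gives $\|r_{ij}\|\ge2R\|v\|\ge2R$.

\emph{Step 2: Rearranging one block.} Let
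\[
\Delta'=\max\Big\{2R,\frac{\Delta}{4n}\Big\},\qquad \eps'=\frac{\eps}{2(n+1)^2}.
\]
Since $\Delta/(4n)=h/(4\sqrt M)\le\ell/2$, we have $\Delta'\le\min\{\Delta,\ell/2\}$. The starts $s_i$ in one block, and likewise their targets $\hat s_i$, are therefore at least $\Delta'$ apart. The number $M'=(h/\Delta')^2$ satisfies $N\le M'\le16M$, and the value of \eqref{eq:Q} for $(N,M',\eps')$ is at most $16nQ$.

By \eqref{eq:room} and Theorem~\ref{thm:upper}, the agents of this block can reach their targets in time $Ch$. They collide with each other with probability at most $\eps'$, and they stay within $Ch$ of the block.

\emph{Step 3: Making room between blocks.} Let $H=3Ch$. For $c\in[k]$, define the nondecreasing function
\[
f_c(b)=H\left(\left\lfloor\frac{b-c}{k}\right\rfloor+\left\lceil\frac{b-c}{k}\right\rceil\right),\qquad b\in\mathbb Z .
\]
It satisfies $|f_c(b)-2Hb/k|\le3H$. If $b\equiv c\pmod k$, then $f_c(b\pm1)=f_c(b)\pm H$.

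There is one round for each $(c_1,c_2)\in[k]^2$. During that round, every block $\beta$ and its agents are held translated by $(f_{c_1}(\beta_1),f_{c_2}(\beta_2))$. The blocks with $\beta\equiv(c_1,c_2)\pmod k$ perform Step~2, while the others wait. A block performing Step~2 is at least $H$ from every other block. Its agents thus stay at least $H-2Ch\ge2R$ from the agents of other blocks.

The translations are zero initially and finally, and are interpolated linearly before, between and after the rounds. During these interpolations, the untranslated position of agent $i$ is $s_i$ or $\hat s_i$. These positions are at least $2R$ apart. For a mixed pair $s_i,\hat s_j$, this holds because the two lie in different blocks and $\ell/4\ge2R$. In each coordinate, the translation is a nondecreasing function of the block index, so it cannot decrease the distance between two agents. The interpolations are therefore collision-free.

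\emph{Step 4: Time, length and risk.} The first and last interpolations take time $O(Hn/k)$. Every other interpolation and every round takes time $O(H)$. Hence all agents reach the points $\hat s_i$ within time $A'D/k$, for an absolute constant $A'\ge1$. The time reversal of the same procedure leads from the $\hat g_i$ to the goals. Step~2 is used at most $2(n+1)^2$ times, so the risk is at most $\eps$.

Take $k=\lceil4A'/\eta\rceil$. Each of the two rearrangements then lasts at most $\eta D/4$. The straight part has length at most $\|g_i-s_i\|+\eta D/2$, and can be given the common duration $(\sqrt2+\eta/2)D$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
\subsection{Comparison with earlier work in \cite{PTK}}
When the optimal assignment can be communicated, separation $2\sqrt2R$ allows completion in time $\sqrt2D$ \cite{CAPT}. The next statement identifies the separation that must replace it in Corollary~1 of \cite{PTK}, if the assignment is arbitrary and the time is to remain $O(D)$.

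\begin{corollary}\label{cor:sep}
\begin{enumerate}
\item[(i)] If $0<\eta<1$ and $\Delta\ge C'\eta^{-9}RN^{1/6}$, the conclusion of Theorem~\ref{thm:straight} holds with $\eps=0$ for every $D\ge\Delta\sqrt N$.
\item[(ii)] Let $D=\Delta\sqrt N$ and $\alpha\ge1$. Under every policy with completion time $\alpha D$, the random mission succeeds with probability at most $(200\alpha\Delta/R)^6/N$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (i), $M\ge N$ gives
\[
\frac{R(NM)^{1/3}}{D}=\frac R\Delta N^{1/3}M^{-1/6}\le\frac R\Delta N^{1/6}.
\]
For (ii), we have $M=N$, and the policy is a $(2\alpha D,2\alpha D)$-policy. With $V=(2\alpha D/R)^3$, the stated bound equals $10^{12}V^2/N^4$. This exceeds $1$ if $V>10^{-6}N^2$. Otherwise Theorem~\ref{thm:lower} applies.
\end{IEEEproof}

In particular, take $\Delta=2\sqrt2R$ and $D=\Delta\sqrt N$. Every policy that finishes in time $O(D)$ then fails with probability $1-O(1/N)$. Table~\ref{tab} specializes Corollary~\ref{cor:time} to this separation and to any team size. Accepting a fixed positive risk raises the number of agents that can be served in time $O(D)$ from order $D/R$ to order $(D/R)^{4/3}$. For $N=\Theta(M)$, it changes the optimal time only by a constant factor.

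\begin{table}[t]
\centering
\caption{Orders of magnitude for $R=1$ and $\Delta=2\sqrt2$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & $\eps=0$ & fixed $\eps\in(0,1/2]$\\
\hline
Optimal time & $D+N^{1/3}D^{2/3}$ & $D+N^{1/2}D^{1/3}$\\
\quad with $L=CD$ & $D+N$ & $D+N^{3/2}/D$\\
\quad with $N=\Theta(M)$ & $D^{4/3}$ & $D^{4/3}$\\
Largest $N$ for time $O(D)$ & $D$ & $D^{4/3}$\\
\hline
\end{tabular}
\end{table}

\subsection{Notes on assumptions and constants}
The policies require distinct indices, synchronized clocks, exact tracking and free space around the square. They must be followed from time zero, so they do not describe a recovery from a failure in the middle of another algorithm's execution. The lower bound holds even with these resources. We have not optimized the constants, and the results describe growth rates rather than thresholds for small teams.

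\section{Concluding Remarks}\label{sec:concl}
We determined, up to constant factors, the trade-off among separation, path length, time and risk for planar single-integrator robots that neither communicate nor sense each other. Safety is achievable at every separation $\Delta\ge2R$, but a team that fills its square needs separation of order $RN^{1/6}$ to finish in time $O(D)$. It remains open whether private randomness can replace the shared seed, what the optimal dependence on $\eta$ is in Theorem~\ref{thm:straight}, and how the trade-off changes when only some messages are lost.

\end{document}
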